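\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title{Exact Catalytic Relative Majorization\\ for Continuous Distributions and von Neumann Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite alphabet, the relative entropy and a support condition govern whether one pair of distributions can be turned exactly into another with a catalyst that may become correlated with the output. We study this task for normal states on arbitrary von Neumann algebras, with faithful reference states and catalysts of unrestricted size. We prove that a strict decrease of the relative entropy suffices for an exact conversion with arbitrarily small correlation, provided that both target states are faithful and their two log-likelihood ratios have a finite moment of some order greater than one. Some assumption of this kind is needed: no catalyst turns a pair with finite reverse relative entropy into one with infinite reverse relative entropy. The finite-alphabet criterion is therefore false for continuous densities. We give the correct criterion for them, apart from two borderline cases. We also show that every normal state can be prepared exactly from any amount of work above its relative entropy to the reference state, with an infinite catalyst that is returned exactly and uncorrelated. With finite-dimensional catalysts the same task costs the max-relative entropy.
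\end{abstract}


\maketitle

\section{Introduction}

When can one pair of states be processed into another? Without assistance, this asks for a channel that takes $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. The resulting order is called relative majorization, and for probability distributions it was characterized by Blackwell \cite{Blackwell}. It underlies the resource theory of asymmetric distinguishability \cite{WW,BST}. When $\sigma$ and $\sigma'$ are thermal states, it describes thermodynamics under Gibbs-preserving maps.

Building on work of M\"uller \cite{Muller}, Rethinasamy and Wilde \cite{RW} added a catalyst pair $(\tau,\omega)$. The channel must send $\sigma\ot\omega$ to $\sigma'\ot\omega$, and it must send $\rho\ot\tau$ to a state with marginals $\rho'$ and $\tau$. They considered distributions on a finite alphabet, with rational full-support references and different relative spectra. There they proved that an exact conversion exists if and only if
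\begin{equation}
D(\rho\Vert\sigma)>D(\rho'\Vert\sigma')\quad\text{and}\quad D_0(\rho\Vert\sigma)\ge D_0(\rho'\Vert\sigma'),
\label{eq:RW}
\end{equation}
where $D$ is the relative entropy and $D_0$ the min-relative entropy. They asked whether their results extend to quantum states and to continuous densities.

Shiraishi and Sagawa \cite{SS} settled the finite-dimensional quantum problem when an arbitrarily small error in $\rho'$ is allowed and $\omega$ need not be uniform. For a full-rank target with a strict entropy gap, the error can then be removed, because the reachable states form a convex set and the target is an interior point of its closure. In infinite dimensions the state space has no interior, and this argument fails. The error of the standard protocol contains a multiple of $\sigma'$, while $\rho'$ need not dominate any positive multiple of $\sigma'$. This already happens for two Gaussian densities with different means.

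In this paper we treat the exact problem for normal states on arbitrary von Neumann algebras. The setting includes continuous distributions, bosonic modes, infinite spin systems and local algebras of quantum fields. The reference states $\sigma$, $\sigma'$ and $\omega$ are faithful, and no other restriction is placed on the catalyst.

Our main result is that $D(\rho\Vert\sigma)>D(\rho'\Vert\sigma')$ suffices for an exact conversion whenever $\rho'$ is faithful and the target's log-likelihood ratios, taken in both directions, have a finite moment of some order $r>1$. Finite relative entropy variances are enough. The source is arbitrary, and the correlation with the catalyst can be made as small as desired.

The moment assumption cannot simply be dropped. We prove that every catalytic conversion obeys
\begin{equation}
D(\sigma\Vert\rho)<\infty\quad\Longrightarrow\quad D(\sigma'\Vert\rho')<\infty .
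\label{eq:third}
\end{equation}
On a finite alphabet this follows from the support condition in \eqref{eq:RW}. For densities it is a separate obstruction, and \eqref{eq:RW} is not sufficient. We show that for probability measures it is the only new obstruction, outside two borderline cases specified in Corollary~\ref{cor:1}.

Our last result concerns a work bit as the source. Any amount of work above $D(\rho'\Vert\sigma')$ prepares $\rho'$ exactly, with no correlation and with no assumption on the support or the higher moments of $\rho'$. The catalyst is an infinite system.

\section{Main result}

The proofs are in Appendices~\ref{app:thm1}--\ref{app:cor}. Appendix~\ref{app:not} fixes notation, and Appendix~\ref{app:lem} contains the lemmas.

All states are normal, and a channel is the predual of a normal unital completely positive map. A \emph{pair} $(\rho,\sigma)$ consists of two states on a von Neumann algebra, with $\sigma$ faithful. The pair is \emph{faithful} if $\rho$ is faithful too. Probability measures $p\ll q$ form a pair on $L^\infty(q)$.

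\begin{definition}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs on $\cM$ and $\cN$. A \emph{catalytic conversion} of the first into the second consists of a pair $(\tau,\omega)$ on some von Neumann algebra $\cC$ and a channel $\Lambda$ from $\cM\bar\ot\cC$ to $\cN\bar\ot\cC$ such that
\begin{enumerate}
\item[(a)] $t:=\Lambda(\rho\ot\tau)$ has marginals $\rho'$ and $\tau$,
\item[(b)] $\Lambda(\sigma\ot\omega)=\sigma'\ot\omega$.
\end{enumerate}
Its \emph{correlation} is $D(t\Vert\rho'\ot\tau)$.
\end{definition}

The \emph{log-likelihood ratio} $\ell(\rho\Vert\sigma)$ is a random variable in $(-\infty,\infty]$. Its law is the spectral distribution of $-\ln\Delta_{\sigma,\rho}$ in the vector representing $\rho$, where $\Delta_{\sigma,\rho}$ is the relative modular operator. For measures it is $\ln(dp/dq)$ under $p$, and for matrices it is the log-likelihood ratio of the Nussbaum--Szko{\l}a distributions \cite{NS}. Writing $s(\rho)$ for the support projection, we put
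\begin{equation}
D(\rho\Vert\sigma):=\Ex\,\ell(\rho\Vert\sigma),\qquad
D_0(\rho\Vert\sigma):=-\ln\sigma(s(\rho)),\qquad
S(\rho\Vert\sigma):=\Ex\big[\ell(\sigma\Vert\rho);\,\ell(\sigma\Vert\rho)<\infty\big].
\end{equation}
The first quantity is Araki's relative entropy \cite{Araki}. The last equals $D(\sigma\Vert\rho)$ for a faithful pair, and for densities it equals $\int_{p>0}q\ln(q/p)$.

\begin{theorem}[Sufficient Conditions for Exact Conversion]
\label{thm:1}
Let $(\rho,\sigma)$ be a pair on $\cM$ and $(\rho',\sigma')$ a faithful pair on $\cN$, with $D(\rho\Vert\sigma)>D(\rho'\Vert\sigma')$. Suppose that one of the following holds:
\begin{enumerate}
\item[(A)] $\Ex|\ell(\rho'\Vert\sigma')|^r<\infty$ and $\Ex|\ell(\sigma'\Vert\rho')|^r<\infty$ for some $r>1$;
\item[(B)] $\cN$ is commutative and $D(\sigma'\Vert\rho')<\infty$;
\item[(C)] $\cN$ is commutative and $D_0(\rho\Vert\sigma)>0$.
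\end{enumerate}
Then for every $\gamma>0$ there is a catalytic conversion of $(\rho,\sigma)$ into $(\rho',\sigma')$ with correlation less than $\gamma$. If $\cM$ and $\cN$ are commutative, then $\cC$ can be taken commutative.
\end{theorem}

The next theorem holds for all catalysts, including those for which $D(\tau\Vert\omega)$ and $D(\omega\Vert\tau)$ are infinite. For such catalysts one cannot argue by cancelling the catalyst's contribution from an additive monotone.

\begin{theorem}[Necessary Conditions]
\label{thm:2}
If there is a catalytic conversion of a pair $(\rho,\sigma)$ into a pair $(\rho',\sigma')$, then
\begin{enumerate}
\item $D(\rho\Vert\sigma)\ge D(\rho'\Vert\sigma')$;
\item $D_0(\rho\Vert\sigma)\ge D_0(\rho'\Vert\sigma')$;
\item if $D_0(\rho\Vert\sigma)=D_0(\rho'\Vert\sigma')$ and $S(\rho\Vert\sigma)<\infty$, then $S(\rho'\Vert\sigma')<\infty$.
\end{enumerate}
In particular, \eqref{eq:third} holds.
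\end{theorem}

A \emph{work bit} of size $W>0$ is the pair of binary distributions $\big((1,0),(e^{-W},1-e^{-W})\big)$.

\begin{theorem}[Exact Work Cost without Correlation]
\label{thm:3}
Let $(\rho',\sigma')$ be any pair and let $W>D(\rho'\Vert\sigma')$. Then there is a catalytic conversion of the work bit of size $W$ into $(\rho',\sigma')$ with $t=\rho'\ot\tau$. For $W<D(\rho'\Vert\sigma')$ no catalytic conversion exists.
\end{theorem}

For probability measures, Theorems~\ref{thm:1} and \ref{thm:2} combine into a criterion that allows arbitrary supports.

\begin{corollary}
\label{cor:1}
Let $p\ll q$ and $p'\ll q'$ be probability measures with $D(p\Vert q)\ne D(p'\Vert q')$. If $D_0(p\Vert q)=D_0(p'\Vert q')$, assume also that $S(p\Vert q)$ and $S(p'\Vert q')$ are not both infinite. Then the following are equivalent:
\begin{enumerate}
\item $D(p\Vert q)>D(p'\Vert q')$ and $D_0(p\Vert q)\ge D_0(p'\Vert q')$, and $S(p'\Vert q')<\infty$ if the second inequality is an equality.
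\item For every $\gamma>0$ there is a catalytic conversion of $(p,q)$ into $(p',q')$ with a commutative catalyst and correlation less than $\gamma$.
\item There is a catalytic conversion of $(p,q)$ into $(p',q')$.
\end{enumerate}
\end{corollary}

\section{Discussions and Implications}

Condition (A) holds with $r=2$ in many cases of physical interest. Examples are two faithful Gaussian states of finitely many modes, and a thermal state together with its perturbation by a bounded interaction. Another is a faithful state $\sigma'$ together with a unitary excitation $\sigma'(U^*\cdot U)$, if the excitations by $U$ and by $U^*$ both have finite variance of the modular energy. For such targets the relative entropy decides exact convertibility, except at equality.

Condition (A) is close to optimal. If the source has finite relative entropy in both directions, Theorem~\ref{thm:2} forces the moments of order one of the target to be finite, while any order above one suffices. For commutative targets, condition (B) closes this gap. Table~\ref{tab} compares the settings.

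\begin{table}[h]
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Output & Condition & Source\\
\hline\hline
Finite alphabets & exact & $D>D'$, $D_0\ge D_0'$ & \cite{Muller,RW}\\
\hline
Finite-dimensional quantum systems & approximate & $D\ge D'$ & \cite{SS}\\
\hline
Probability measures & exact & $D>D'$, $D_0\ge D_0'$, and $S'<\infty$ if $D_0=D_0'$ & Corollary~\ref{cor:1}\\
\hline
Von Neumann algebras, target as in (A) & exact & $D>D'$ suffices, $D\ge D'$ is necessary & Theorems~\ref{thm:1}, \ref{thm:2}\\
\hline
\end{tabular}
\caption{Conversion with a correlated catalyst. Primes refer to the target. The first and third rows are subject to the hypotheses stated with \eqref{eq:RW} and in Corollary~\ref{cor:1}.}
\label{tab}
\end{table}

A simple example shows the effect of \eqref{eq:third}. Let $p'$ be the standard normal density and $q'$ the Cauchy density. Both have full support and $p'/q'$ is bounded, yet $D(q'\Vert p')=\infty$. Hence no pair of normal densities can be converted exactly into $(p',q')$, however far apart their means are. This remains true with a quantum catalyst.

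The reverse relative entropy is the ``vacancy'' through which Wilming and Gallego formulated the third law of thermodynamics \cite{WG}. By Theorem~\ref{thm:1}, a correlated catalyst can increase it by an arbitrarily large amount. By Theorem~\ref{thm:2}, it cannot make it infinite.

The single-shot work of formation is usually identified with the max-relative entropy $D_{\max}(\rho'\Vert\sigma')=\ln\inf\{\lambda:\rho'\le\lambda\sigma'\}$ \cite{HO,WW}. This quantity is additive and monotone, so an uncorrelated finite-dimensional catalyst cannot lower the cost. Theorem~\ref{thm:3} shows that an infinite catalyst lowers it to the ordinary free energy difference, and no further. Infinite catalysts are also unavoidable in Theorem~\ref{thm:1}. If the source and the catalyst are finite-dimensional, the target has finite $D_{\max}$, which excludes even a displaced thermal state relative to the undisplaced one.

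The proof of Theorem~\ref{thm:1} rests on the following idea. Approximate $\rho$ by a state $\tilde\rho$ that is dominated by a multiple of $\sigma$, and approximate $\sigma$ by a state $\tilde\sigma$ that is dominated by a multiple of $\rho$. After a small adjustment, a classical bit that selects one of the pairs $(\rho,\tilde\rho)$ and $(\tilde\sigma,\sigma)$ reproduces $(\rho,\sigma)$ exactly. Each of these two pairs consists of nearly equal states, so the catalyst can stock them while revealing almost nothing about which hypothesis holds. They are replenished in the same way, which leads to an infinite binary tree of catalysts. The moment condition keeps both the consumption of the tree and its total distinguishability summable.

\section{Related work}

If the catalyst must be returned uncorrelated, the known criteria involve families of R\'enyi divergences. They are given in \cite{Brandao,MPST} for pairs of distributions, in \cite{FFHT} for tuples, and in \cite{Haapasalo} for continuous sample spaces. See \cite{Rubboli} for recent work on quantum pairs.

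For correlated catalysts, Wilming \cite{Wilming} proved an exact finite-dimensional theorem for unitary dynamics and the von Neumann entropy. Rubboli and Tomamichel \cite{RT} showed that small correlations can require highly resourceful catalysts. Ao, Philip and Streltsov \cite{APS} identified correlated catalysis with asymptotic conversion of marginals in general resource theories. We are not aware of an earlier exact criterion for correlated catalysis of pairs in infinite dimensions, or of the obstruction \eqref{eq:third}.

Several of our tools are known. The clock that turns a block protocol into a catalytic one is due to Duan, Feng, Li and Ying \cite{Duan}, and its correlated form to \cite{SS}. Lemma~\ref{lem:smooth} is a version of the smoothing lemma of Datta and Renner \cite{DR}, and the test in Lemma~\ref{lem:tails} is a crude substitute for that of Li \cite{Li}. The catalyst in Lemma~\ref{lem:queue} is the stationary queue of Lindley and Loynes \cite{Lindley,Loynes}. Pomatto, Strack and Tamuz \cite{PST} showed that suitable independent noise turns an inequality of means into stochastic dominance, which is a classical relative of Theorem~\ref{thm:3}. Shifts of infinite tensor products were used for exact embezzlement in \cite{CLP}.

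\section{Conclusion}

For faithful targets that satisfy a mild moment condition, the relative entropy governs exact catalytic conversion on every von Neumann algebra, except at equality. Without such a condition a further obstruction appears, namely the finiteness of the reverse relative entropy. For continuous distributions these two facts answer the question of \cite{RW}, up to the borderline cases of Corollary~\ref{cor:1}.

Several questions remain open. We do not know whether (A) can be weakened to $r=1$ for noncommuting targets. We have not decided the case of equal relative entropies, nor the case in which the min-relative entropies agree and $S$ is infinite for both pairs. Noncommuting targets that are not faithful are covered only when the source is a work bit. Finally, our catalysts do not have a uniform reference state, and we do not bound their relative entropy. It would be useful to know which conversions survive when $D(\tau\Vert\omega)$ must be finite.

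\appendix

\section{Notations and Definitions}
\label{app:not}

We fix $r\in[1,2]$. The letter $C$ denotes finite constants that depend only on $r$ and may change from line to line. A \emph{test} is an element $0\le T\le1$ of the algebra.

\subsection{Log-Likelihood Ratio}

We use the following standard facts \cite{OP,Takesaki,Kosaki}. Let $\rho$ and $\sigma$ be states on $\cM$, at least one of them faithful, and let $\ell=\ell(\rho\Vert\sigma)$. Then $\Ex e^{-\ell}\le1$, so the negative part of $\ell$ has all moments, and $\Pr[\ell<\infty]=\rho(s(\sigma))$. Under tensor products, log-likelihood ratios add as independent random variables.

Put $f(y):=1/(1+e^y)$, with $f(\infty)=0$. The resolvent formula of \cite{Kosaki} states that
\begin{equation}
1-g_w(\rho\Vert\sigma):=\Ex f(\ell-w)=\inf_{x\in\cM}\Big\{\rho\big((1-x)^*(1-x)\big)+e^w\sigma(xx^*)\Big\}.
\label{eq:var}
\end{equation}
If $\rho$ is faithful with vector $\xi$, then $\cM\xi$ is a core for $\Delta_{\sigma,\rho}^{1/2}$. Approximating $(1+e^w\Delta_{\sigma,\rho})^{-1}\xi$ by $x\xi$ in the graph norm makes the two terms in \eqref{eq:var} arbitrarily close to
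\begin{equation}
\Ex\big[f(\ell-w)^2\big]\quad\text{and}\quad\Ex\big[f(\ell-w)(1-f(\ell-w))\big],
\label{eq:terms}
\end{equation}
respectively. By \eqref{eq:var} and the Schwarz inequality, $g_w$ does not increase under channels. If $\zeta$ is an independent standard logistic variable, then
\begin{equation}
g_w=\Pr[\ell+\zeta>w]\ge\tfrac12\Pr[\ell>w].
\label{eq:logistic}
\end{equation}
For a faithful pair, the Powers--St{\o}rmer inequality gives
\begin{equation}
\Ex\big[(1-e^{-\ell/2})^2\big]\le\Vert\rho-\sigma\Vert.
\label{eq:PS}
\end{equation}

The relative entropy is monotone under channels, additive, jointly convex and lower semicontinuous. It is superadditive in its first argument when the second is a product state. It also satisfies
\begin{equation}
(1-a)D(\rho_1\Vert\sigma)+aD(\rho_2\Vert\sigma)\le D\big((1-a)\rho_1+a\rho_2\Vert\sigma\big)+H(a),
\label{eq:donald}
\end{equation}
where $H$ is the binary entropy.

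We also use
\begin{equation}
h_w(\rho\Vert\sigma):=\sup_{0\le T\le1}\{\rho(T)-e^w\sigma(T)\}=\Vert(\rho-e^w\sigma)_+\Vert,\qquad
m(\rho\Vert\sigma):=\int_0^\infty rw^{r-1}h_w(\rho\Vert\sigma)\,dw .
\end{equation}
Since $h_w$ is nonincreasing in $w$, we have $h_w\le m/w^r$. For $B=(\rho,\sigma)$ we write $m^+(B):=m(\rho\Vert\sigma)$, $m^-(B):=m(\sigma\Vert\rho)$, and $\mu^\pm(B):=1+m^\pm(B)^{1/r}$.

\subsection{Operations on Pairs}

Tensor products and weighted direct sums of pairs are taken componentwise. The \emph{size} of $B=(\rho,\sigma)$ is $|B|:=\Vert\rho-\sigma\Vert$. It is subadditive under tensor products. For $F_\pm=(\rho_\pm,\sigma_\pm)$ and $a,b\in(0,1)$, the \emph{flagged sum} is
\begin{equation}
F_+\oplus_{a,b}F_-:=\big((1-a)\rho_+\oplus a\rho_-,\;b\,\sigma_+\oplus(1-b)\sigma_-\big).
\end{equation}

We write $A\succ B$ if a channel takes $A$ to $B$, and $A\succ_\eps B$ if it does so up to norm error $\eps$ in each component. We write $A\rhd B$ if $A\ot Q\succ B\ot Q$ for some pair $Q$. This is exact catalysis without correlation. By tensoring catalysts, $\rhd$ is transitive and compatible with tensor products and flagged sums. Likewise, if $X_\pm\ot Q\succ_\eps F_\pm\ot Q$, then the flagged sums satisfy the same relation.

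If $A\succ_\eps B$ for all $\eps>0$, then $A\succ B$. Indeed, take a pointwise weak$^*$ cluster point $\Phi$ of the corresponding unital completely positive maps. It relates both states exactly. If $x_i\downarrow0$, the faithful second state of $A$ vanishes on $\inf_i\Phi(x_i)$. Hence this infimum is zero and $\Phi$ is normal.

If pairs $Q_i=(\tau_i,\omega_i)$ satisfy $\sum_i|Q_i|<\infty$, then $\bigotimes_iQ_i$ is a pair on the infinite tensor product taken with respect to the $\omega_i$. The state $\bigotimes_i\omega_i$ is faithful there. The state $\bigotimes_i\tau_i$ is normal because it is the norm limit of $\bigotimes_{i\le k}\tau_i\ot\bigotimes_{i>k}\omega_i$.

\subsection{Binary Pairs}

Blackwell's theorem \cite{Blackwell} states that commutative pairs satisfy $X\succ Y$ if and only if $\beta_X(w)\le\beta_Y(w)$ for all real $w$, where $\beta_{(p,q)}(w):=\int\min\{p,e^wq\}$.

For $u,v>0$, let $E(u,v)$ be the binary pair whose likelihood ratios are $e^u$ and $e^{-v}$. The work bit is $E(W,\infty)$. The outcome with ratio $e^u$ has $q$-probability at most $e^{-u}$, and the other has $p$-probability at most $e^{-v}$. Thus
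\begin{equation}
\beta_{E(u,v)}(w)\le e^{-v}+e^{w-u}.
\label{eq:betaE}
\end{equation}
The pair $E(u,v)$ majorizes every commutative pair whose likelihood ratio lies in $[e^{-v},e^u]$. In particular,
\begin{equation}
E(u+u',v+v')\succ E(u,v)\ot E(u',v').
\label{eq:splitE}
\end{equation}
For the same reason, any pair with a test satisfying $\sigma(T)\le e^{-u}/2$ and $\rho(1-T)\le e^{-v}/2$ majorizes $E(u,v)$. A majority vote among $4j$ copies of $E(s_+,s_-)$ has errors at most $2^{4j}e^{-2js_\pm}$, so
\begin{equation}
E(s_+,s_-)^{\ot4j}\succ E(js_+,js_-)\qquad\text{for } s_\pm\ge4.
\label{eq:vote}
\end{equation}
We read $E(0,0)$ and $E(0,\infty)$ as the trivial pair on $\mathbb C$.

\section{Technical Lemmas}
\label{app:lem}

\begin{lemma}[Comparison of tails]
\label{lem:tails}
Let $\ell$, $g_w$, $h_w$ and $m$ refer to $(\rho\Vert\sigma)$.
\begin{enumerate}
\item For $\delta\in(0,1)$ there is a test with $\rho(T)\ge g_w-3\delta$ and $\sigma(T)\le e^{-w}/\delta^2$.
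\item For $w>0$ we have $h_w\le g_w\le h_{w/2}+4e^{-w/6}$.
\item $m\le C(1+\Ex\ell_+^r)$ and $\Ex\ell_+^r\le C(1+m)$.
\item If states satisfy $\rho_1\le K\rho$ and $\sigma_1\ge\sigma/K'$, then $m(\rho_1\Vert\sigma_1)\le(2\ln KK')^r+4Km$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x$ for which the expression in \eqref{eq:var} is at most $\min\{1,1-g_w+\delta-\delta^2\}$. Let $T$ be the spectral projection of $xx^*$ for $(\delta^2,\infty)$. Then $\sigma(T)\le e^{-w}/\delta^2$ and $\Vert(1-T)x\Vert\le\delta$. If $\xi$ represents $\rho$, then $\Vert(1-T)\xi\Vert\le\Vert(1-x)\xi\Vert+\delta$. Squaring proves part 1.

Inserting a test for $x$ in \eqref{eq:var} gives $h_w\le g_w$. Part 1 with $\delta=e^{-w/6}$ gives the other bound in part 2. Part 3 follows by integrating part 2 and using \eqref{eq:logistic}.

For part 4, use $h_w(\rho_1\Vert\sigma_1)\le1$ when $w\le2\ln KK'$. For larger $w$ use $h_w(\rho_1\Vert\sigma_1)\le Kh_{w-\ln KK'}\le Kh_{w/2}$.
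\end{proof}

\begin{lemma}[Smoothing, after \cite{DR}]
\label{lem:smooth}
Let $u\ge0$ and $h_u(\rho\Vert\sigma)\le\eps\le1$. There is $0\le x\le1$ with $\rho(x\cdot x)\le e^u\sigma$ and $\rho(1-x^2)\le\eps$. There is also a state $\tilde\rho$ with
\begin{equation}
\eps\sigma\le\tilde\rho\le2e^u\sigma,\qquad\Vert\tilde\rho-\rho\Vert\le5\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
The functional $\varphi:=e^u\sigma+(\rho-e^u\sigma)_+$ dominates both $\rho$ and $e^u\sigma$. Sakai's Radon--Nikodym theorem \cite{Sakai} gives $0\le x\le1$ with $\varphi(x\cdot x)=e^u\sigma$. Hence $\rho(x\cdot x)\le e^u\sigma$ and
$\rho((1-x)^2)\le\rho(1-x^2)\le\varphi(1-x^2)=h_u$.
It follows that $\Vert\rho-\rho(x\cdot x)\Vert\le2\sqrt\eps$. Take $\tilde\rho:=(1-\eps)\rho(x\cdot x)+c\sigma$, where normalization gives $\eps\le c\le\min\{1,2\eps\}$.
\end{proof}

\begin{lemma}[Distilling a bit]
\label{lem:stein}
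Let $A=(\rho,\sigma)$ be a pair and $0<R<D(\rho\Vert\sigma)$. There is $c>0$ such that $A^{\ot n}\succ E(nR,nc)$ for all large $n$.
\end{lemma}

\begin{proof}
Take $R<R'<D(\rho\Vert\sigma)$. By the law of large numbers, $g_{kR'}(\rho^{\ot k}\Vert\sigma^{\ot k})\to1$. For small $\delta$ and large $k$, the test in Lemma~\ref{lem:tails} yields a binary pair with relative entropy at least $(1-4\delta)(kR'+2\ln\delta)-\ln2>kR$. Fix this $k$ and measure $\lfloor n/k\rfloor$ blocks. Accept if the log-likelihood ratio of the outcomes exceeds $nR+\ln2$. The acceptance probability under $\sigma$ is at most $e^{-nR}/2$. The rejection probability under $\rho$ is exponentially small by Hoeffding's inequality.
\end{proof}

\begin{lemma}[Clock, after \cite{Duan}]
\label{lem:clock}
Let $1\le L\le N$ and $X^{\ot L}\ot Q\succ_\eps B^{\ot N}\ot Q$. Put
\begin{equation}
P:=\bigoplus_{k=0}^{N-1}\frac1N\,B^{\ot k}\ot X^{\ot(L-1-k)_+}.
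\end{equation}
Then $X\ot Q\ot P\succ_\eps B\ot Q\ot P$, and $|P|\le N|B|+2L/N$.
\end{lemma}

\begin{proof}
In sector $k\ge1$, emit one copy of $B$ and move to sector $k-1$. Store the input if $k<L$, and discard it otherwise. In sector $0$, the input completes $X^{\ot L}$. Apply the given channel, emit one copy of $B$, and move to sector $N-1$. The size bound holds because at most $L$ sectors contain a copy of $X$.
\end{proof}

\begin{lemma}[Commutative targets]
\label{lem:queue}
Let $Y=(p,q)$ be a faithful commutative pair and $\ell=\ln(dp/dq)$. Let $\kappa\ge1$, $s_\pm\ge4$, and $X=E(s_+,s_-)$.
\begin{enumerate}
\item Suppose that $u,v\ge0$ satisfy $p(\ell>u)\le\frac12$, $q(-\ell>v)\le\frac12$, $\Ex_p[\ell;\ell>u]\le\kappa s_+$, and $\Ex_q[-\ell;-\ell>v]\le\kappa s_-$. Then for every integer $L>32\kappa$,
\begin{equation}
E(u+2,v+2)\ot X^{\ot L}\rhd Y
\end{equation}
with a catalyst of size at most $64\kappa/L$.
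\item Suppose that $D(p\Vert q)\le\kappa s_+$ and $D(q\Vert p)\le\kappa s_-$. Then for every integer $L\ge C\kappa$ we have $X^{\ot L}\rhd Y$ with a catalyst of size at most $C\kappa/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define an integer random variable $J\ge0$ by
\begin{equation}
\Pr[J\ge j]:=\min\Big\{1,\;2p\big(\ell>\max\{u,(j-2)s_+\}\big)+2q\big(-\ell>\max\{v,(j-2)s_-\}\big)\Big\}
\end{equation}
for $j\ge1$. Summing over $j$ gives $\Ex J\le4(\kappa+1)\le8\kappa$. We claim that
\begin{equation}
X_0:=E(u+2,v+2)\ot\bigoplus_j\Pr[J=j]\,E(js_+,js_-)\succ Y .
\label{eq:X0}
\end{equation}

First let $-v\le w\le u$. Integrating $\min\{p,e^wq\}$ over $\{\ell\le u\}$ or over $\{\ell\ge-v\}$ gives $\beta_Y(w)\ge\frac12\max\{e^{w-u},e^{-v}\}$. By \eqref{eq:betaE}, this is at least $\beta_{E(u+2,v+2)}(w)\ge\beta_{X_0}(w)$.

Next let $w>u$, and put $j=\lceil w/s_+\rceil+1$. By \eqref{eq:betaE}, every summand with index at least $j$ has $\beta(w)\le2e^{-4}<\frac12$. Since $(j-2)s_+<w$, we have $\Pr[J\ge j]\ge2p(\ell>w)$. Thus $\beta_{X_0}(w)\le1-p(\ell>w)\le\beta_Y(w)$. The case $w<-v$ follows by exchanging $p$ and $q$. Blackwell's theorem now gives \eqref{eq:X0}.

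Let $J_1,J_2,\ldots$ be independent copies of $J$, and let $Z:=\sup_{k\ge0}\sum_{i=1}^k(4J_i-L)$. Since $4\Ex J<L$, the variable $Z$ is almost surely finite. The maximal ergodic inequality gives $\Pr[Z>0]\le4\Ex J/L$. Moreover $Z=(Z'+4J_1-L)_+$, where $Z'$ has the law of $Z$ and is independent of $J_1$.

Take the catalyst $Q:=\bigoplus_z\Pr[Z=z]X^{\ot z}$, which has size at most $64\kappa/L$. The channel reads $Z$ and samples $(Z',J_1)$ from its conditional law. It holds $Z+L\ge Z'+4J_1$ copies of $X$. It returns $Z'$ of them to the catalyst and turns $4J_1$ of them into $E(J_1s_+,J_1s_-)$ by \eqref{eq:vote}. By independence the result is $X_0\ot Q$, which proves part 1.

For part 2, note that $\Ex_p\ell_+\le D(p\Vert q)+1\le2\kappa s_+$, and similarly under $q$. So part 1 applies with $2\kappa$ in place of $\kappa$, $u=4\kappa s_+$ and $v=4\kappa s_-$. By \eqref{eq:vote}, $E(u+2,v+2)$ can be made from at most $C\kappa$ copies of $X$.
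\end{proof}

In the next two lemmas, $r>1$. We say that a faithful pair $B$ has \emph{type} $(\eta,s_+,s_-)$ if
\begin{equation}
s_\pm\ge\eta^{-2},\qquad|B|\le\eta^{1/3},\qquad m^\pm(B)\le\eta s_\pm^r .
\end{equation}

\begin{lemma}[Splitting]
\label{lem:split}
The following holds for all sufficiently small $\eta$. Let $u,v\ge\eta^{-2}$, and let $B$ be a faithful pair with $m^+(B)\le\eta u^r/16$ and $m^-(B)\le\eta v^r/16$. Put $a=e^{-2v}$ and $b=e^{-2u}$. Then there are pairs $F_+$ of type $(\eta,u,e^uv)$ and $F_-$ of type $(\eta,e^vu,v)$ such that $F_+\oplus_{a,b}F_-\succ B$. Moreover, the classical pair
\begin{equation}
Y=(p,q):=E(u,e^uv)\oplus_{a,b}E(e^vu,v)
\label{eq:Y}
\end{equation}
satisfies $D(p\Vert q)\le4u$ and $D(q\Vert p)\le4v$.
\end{lemma}

\begin{proof}
Write $B=(\rho,\sigma)$. Both $h_u(\rho\Vert\sigma)$ and $h_v(\sigma\Vert\rho)$ are at most $\eta$. Lemma~\ref{lem:smooth} gives states $\tilde\rho$ and $\tilde\sigma$, within $5\sqrt\eta$ of $\rho$ and $\sigma$, with
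$\eta\sigma\le\tilde\rho\le2e^u\sigma$ and $\eta\rho\le\tilde\sigma\le2e^v\rho$. Define
\begin{equation}
\rho_1:=\frac{\rho-a\tilde\sigma}{1-a},\qquad\sigma_1:=\frac{\sigma-b\tilde\rho}{1-b},\qquad F_+:=(\rho_1,\tilde\rho),\qquad F_-:=(\tilde\sigma,\sigma_1).
\end{equation}
Then $\rho/2\le\rho_1\le2\rho$ and $\sigma/2\le\sigma_1\le2\sigma$, so $F_\pm$ are faithful pairs. Forgetting the flag in $F_+\oplus_{a,b}F_-$ gives exactly $B$.

We have $|F_+|\le5\sqrt\eta+4a\le\eta^{1/3}$. Since $\eta u^r$ and $\eta v^r$ are at least $1/\eta$, part 4 of Lemma~\ref{lem:tails} gives
\begin{align}
m^+(F_+)&\le(2\ln(2/\eta))^r+8m^+(B)\le\eta u^r,\\
m^-(F_+)&\le(2\ln(4e^u))^r+8e^um^-(B)\le16e^{ru}+\tfrac12\eta e^uv^r\le\eta(e^uv)^r .
\end{align}
Finally, the chain rule gives $D(p\Vert q)\le\ln(1/b)+u+ae^vu\le4u$. The remaining bounds follow by symmetry.
\end{proof}

\begin{lemma}[Tree of catalysts]
\label{lem:tree}
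There is $\eta_0>0$, depending only on $r>1$, such that every pair $B$ of type $(\eta,s_+,s_-)$ with $\eta\le\eta_0$ satisfies $E(s_+,s_-)\rhd B$.
\end{lemma}

\begin{proof}
We first construct one node of the tree. Put $X=E(s_+,s_-)$ and
\begin{equation}
N=\lceil\eta^{-1/6}\rceil,\qquad\kappa=N^{(r+1)/(2r)},\qquad L=\lceil\sqrt{\kappa N}\,\rceil,\qquad c=\frac{r-1}{24},\qquad\eta'=\eta^{1+c}.
\end{equation}
All inequalities below hold once $\eta_0$ is small enough.

Let $\ell_1,\ldots,\ell_N$ be independent copies of the forward log-likelihood ratio of $B$, and let $V_i:=\ell_i\mathbf 1\{\ell_i>1\}$. By \eqref{eq:PS}, $\Pr[V_i\neq0]\le7\eta^{1/3}\le1/N$. Let $\nu_i$ count the nonzero $V_j$ with $j\ne i$. H\"older's inequality and $r\le2$ give $(\sum_iV_i)^r\le\sum_i(1+\nu_i)V_i^r$, and the right side has mean at most $2N\Ex V_1^r$. Also $\sum_i\ell_i\le N+\sum_iV_i$. The same argument applies in the reverse direction. Using part 3 of Lemma~\ref{lem:tails} and $N\le\eta s_\pm^r$, we obtain
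\begin{equation}
m^\pm(B^{\ot N})\le C\big(N^r+N(1+\eta s_\pm^r)\big)\le CN\eta s_\pm^r\le C\eta^{c}\,\eta'(\kappa s_\pm)^r\le\frac{\eta'(\kappa s_\pm)^r}{16}.
\end{equation}
In addition, $\kappa s_\pm\ge\eta^{-2-1/8}\ge(\eta')^{-2}$.

We may therefore apply Lemma~\ref{lem:split} to $B^{\ot N}$, with parameter $\eta'$, $u=\kappa s_+$ and $v=\kappa s_-$. Call the resulting pairs $F_\pm$ the children of $B$. Let $X_+=E(u,e^uv)$ and $X_-=E(e^vu,v)$ be the binary pairs that correspond to their types. Since $C\kappa\le L\le N$, part 2 of Lemma~\ref{lem:queue} gives a catalyst $Q'$ with
\begin{equation}
X^{\ot L}\ot Q'\succ(X_+\oplus_{a,b}X_-)\ot Q',\qquad F_+\oplus_{a,b}F_-\succ B^{\ot N}.
\label{eq:node}
\end{equation}
Let $P$ be the clock of Lemma~\ref{lem:clock}, and assign the catalyst $Q'\ot P$ to this node. Its size is at most
\begin{equation}
C\kappa/L+N\eta^{1/3}+2L/N\le C\eta^{c'}
\end{equation}
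for some $c'>0$ that depends only on $r$.

Now repeat the construction for each child, indefinitely. At depth $j$ there are $2^j$ nodes, each with parameter $\eta_j=\eta^{(1+c)^j}$. Since $\sum_j2^j\eta_j^{c'}<\infty$, the tensor product $Q_i$ of the catalysts of a node $i$ and all its descendants is a pair. Write $B_i$ and $X_i$ for the target and the binary pair of node $i$.

Fix a depth $k$ and put $\eps=\eta_k^{1/3}$. We claim that
\begin{equation}
X_i\ot Q_i\succ_\eps B_i\ot Q_i
\label{eq:ind}
\end{equation}
for every node of depth at most $k$. At depth $k$, it suffices to discard $X_i$ and prepare the second state of $B_i$, because $|B_i|\le\eps$. If \eqref{eq:ind} holds for both children of a node, it holds for their flagged sum with the product of their catalysts. Then \eqref{eq:node} and Lemma~\ref{lem:clock} give \eqref{eq:ind} for the node itself, with the same error. This proves the claim.

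The catalyst of the root does not depend on $k$. So \eqref{eq:ind} holds at the root for every $\eps>0$, and hence exactly, by the closedness shown in Appendix~\ref{app:not}.
\end{proof}

\begin{lemma}[Preparation without correlation]
\label{lem:prep}
Let $B$ be a faithful pair with $\mu^\pm(B)<\infty$. Suppose that $r>1$, or that $r=1$ and $B$ is commutative. Then
$E\big(C\mu^+(B),C\mu^-(B)\big)\rhd B$.
\end{lemma}

\begin{proof}
In the commutative case with $r=1$, the two relative entropies of $B$ are at most $C\mu^\pm(B)$ by Lemma~\ref{lem:tails}. Apply part 2 of Lemma~\ref{lem:queue} with $\kappa=1$, and then \eqref{eq:splitE}.

For $r>1$, apply Lemma~\ref{lem:split} with $\eta=\eta_0$, $u=16\eta_0^{-2}\mu^+(B)$ and $v=16\eta_0^{-2}\mu^-(B)$. By Lemma~\ref{lem:tree}, the pair $Y$ in \eqref{eq:Y} satisfies $Y\rhd F_+\oplus_{a,b}F_-\succ B$. Part 2 of Lemma~\ref{lem:queue} and \eqref{eq:splitE} give $E(Cu,Cv)\rhd Y$.
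\end{proof}

\section{Proof of Theorem 1}
\label{app:thm1}

\begin{proof}
Write $A=(\rho,\sigma)$ and $D'=D(\rho'\Vert\sigma')<\infty$. In case (A) we may assume $r\le2$. In cases (B) and (C) we take $r=1$. Fix $D'<R<D(\rho\Vert\sigma)$ and take $c$ from Lemma~\ref{lem:stein}. We choose, in this order, a small $\eps>0$, a state $\rho''$, a small $a>0$, and a large integer $n$.

\textbf{Step 1. A state dominated by $\rho'$ that is close to $\sigma'$.}
In cases (A) and (B) we find a state $\rho''$ and a constant $K$ with
\begin{equation}
\rho'/K\le\rho''\le K\rho',\qquad D(\sigma'\Vert\rho'')\le\eps .
\label{eq:rhopp}
\end{equation}
Since $\rho'$ is faithful, $h_u(\sigma'\Vert\rho')\le g_u(\sigma'\Vert\rho')\to0$ as $u\to\infty$. So for each $\delta\in(0,1)$, Lemma~\ref{lem:smooth} gives a state with $\delta\rho'\le\rho''\le K\rho'$ and $\Vert\rho''-\sigma'\Vert\le5\sqrt\delta$. By \eqref{eq:var}, $g_w(\sigma'\Vert\rho'')\le g_{w+\ln\delta}(\sigma'\Vert\rho')$.

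We bound $\Pr[\ell(\sigma'\Vert\rho'')>w]$ by one for $w\le\eps/2$, by \eqref{eq:PS} up to $w=2\ln(1/\delta)$, and by \eqref{eq:logistic} beyond that. This gives
\begin{equation}
D(\sigma'\Vert\rho'')\le\frac\eps2+\frac{10\sqrt\delta\,\ln(1/\delta)}{(1-e^{-\eps/4})^2}+2\int_{\ln(1/\delta)}^\infty g_w(\sigma'\Vert\rho')\,dw .
\end{equation}
Because $D(\sigma'\Vert\rho')<\infty$, the last two terms vanish as $\delta\to0$. This proves \eqref{eq:rhopp}.

In case (C), let $\rho''$ be proportional to $\min\{\sigma',K_0\rho'\}$. For large $K_0$ we have $\rho''\le e^\eps\sigma'$, and $\rho''\le K\rho'$ for some $K$.

\textbf{Step 2. A correlated block.}
For $a\le1/(2K)$ define
\begin{equation}
\rho_1:=\frac{\rho'-a\rho''}{1-a},\qquad t_k:=(1-a)\rho_1^{\ot k}+a(\rho'')^{\ot k},\qquad B_k:=\big(t_k,(\sigma')^{\ot k}\big).
\end{equation}
Then $\rho'/2\le\rho_1\le2\rho'$ and $t_1=\rho'$. Take $a$ so small that $H(a)<\gamma$ and, by \eqref{eq:donald}, $D(\rho_1\Vert\sigma')\le D'+\eps$. Our aim is to prove that, for large $n$,
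\begin{equation}
A^{\ot n}\rhd B_n .
\label{eq:aim}
\end{equation}

By parts 3 and 4 of Lemma~\ref{lem:tails}, $\ell(\rho_1\Vert\sigma')$ has a finite $r$th moment. In cases (A) and (B), so do $\ell(\sigma'\Vert\rho_1)$, $\ell(\rho''\Vert\sigma')$ and $\ell(\sigma'\Vert\rho'')$. The law of large numbers holds in $L^r$ for each of these variables.

Put $u_0=n(D'+2\eps)$ and $h_w^{(n)}=h_w(\rho_1^{\ot n}\Vert(\sigma')^{\ot n})$. From $h_w\le g_w$, \eqref{eq:logistic} and convergence in $L^r$ we get
\begin{equation}
\eps_n:=\max\{h^{(n)}_{u_0},1/n\}\to0,\qquad\int_{u_0}^\infty rw^{r-1}h_w^{(n)}\,dw=o(n^r).
\label{eq:lln}
\end{equation}
Lemma~\ref{lem:smooth} gives a state $\tilde\rho$ within $5\sqrt{\eps_n}$ of $\rho_1^{\ot n}$, with $n^{-1}(\sigma')^{\ot n}\le\tilde\rho\le2e^{u_0}(\sigma')^{\ot n}$. Define
\begin{equation}
b:=e^{-u_0-\eps n},\qquad\sigma_1:=\frac{(\sigma')^{\ot n}-b\tilde\rho}{1-b},\qquad F_+:=(\rho_1^{\ot n},\tilde\rho),\qquad F_-:=\big((\rho'')^{\ot n},\sigma_1\big).
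\end{equation}
For large $n$ we have $\frac12(\sigma')^{\ot n}\le\sigma_1\le2(\sigma')^{\ot n}$. Forgetting the flag shows that
\begin{equation}
F_+\oplus_{a,b}F_-\succ B_n .
\label{eq:flag}
\end{equation}

The quantity $h_w(\rho_1^{\ot n}\Vert\tilde\rho)$ is at most $5\sqrt{\eps_n}$ for $w\ge0$. It is at most $h^{(n)}_{w-\ln n}\le h^{(n)}_{w/2}$ for $w\ge2u_0$. Hence \eqref{eq:lln} gives
\begin{equation}
\mu^+(F_+)=o(n).
\label{eq:Fplus}
\end{equation}

\textbf{Step 3. Proof of \eqref{eq:aim} in cases (A) and (B).}
Parts 3 and 4 of Lemma~\ref{lem:tails}, the law of large numbers and \eqref{eq:rhopp} give, for large $n$,
\begin{equation}
\mu^-(F_+)=O(ne^{u_0}),\qquad\mu^+(F_-)\le C_1n,\qquad\mu^-(F_-)\le C\eps n .
\end{equation}
Here $C_1$ depends on $\rho''$ but not on $a$. By Lemma~\ref{lem:prep} and \eqref{eq:flag},
\begin{equation}
Y:=E(x_+,y_+)\oplus_{a,b}E(x_-,y_-)\rhd B_n ,
\end{equation}
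where $x_+=o(n)$, $y_+=O(ne^{u_0})$, $x_-\le CC_1n$ and $y_-\le C\eps n$. We require of $a$, in addition, that $aCC_1\le\eps$.

Write $Y=(p,q)$, with log-likelihood ratio $\ell$, and set $u=\ln(1/b)+x_+$ and $v=\ln(1/a)+y_-$. The event $\ell>u$ can occur only in the second summand, which has $p$-probability $a$ and on which $\ell\le x_-$. The event $-\ell>v$ can occur only in the first summand, which has $q$-probability $b$ and on which $-\ell\le y_+$. Therefore
\begin{equation}
\Ex_p[\ell;\ell>u]\le ax_-\le\eps n,\qquad\Ex_q[-\ell;-\ell>v]\le by_+\to0 .
\end{equation}
Apply part 1 of Lemma~\ref{lem:queue} with $\kappa=1$, $s_\pm=\eps n$ and $L=33$. Together with \eqref{eq:splitE}, it gives
\begin{equation}
E(nD'+C\eps n,\;C\eps n)\rhd Y\rhd B_n .
\end{equation}
This $C$ depends only on $r$. So $\eps$ can be chosen at the outset with $D'+C\eps\le R$ and $C\eps\le c$. Lemma~\ref{lem:stein} now gives \eqref{eq:aim}.

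\textbf{Step 4. Proof of \eqref{eq:aim} in case (C).}
Here we use Theorem~\ref{thm:3}, whose proof does not depend on the present one. The relative entropy of $F_+$ is $o(n)$ by \eqref{eq:Fplus} and Lemma~\ref{lem:tails}. That of $F_-$ is at most $\eps n+\ln2$. Thus $E(2\eps n,\infty)\rhd F_+\ot F_-$ for large $n$.

This work bit is obtained from $k=\lceil2\eps n/D_0(\rho\Vert\sigma)\rceil$ copies of $A$ by measuring $s(\rho)^{\ot k}$. For small $\eps$ we have $(n-k)R\ge n(D'+3\eps)=\ln(1/b)$. By Lemma~\ref{lem:stein}, the other $n-k$ copies then yield the bit $((1-a,a),(b,1-b))$. Using this bit to select $F_+$ or $F_-$ gives the flagged sum, and \eqref{eq:flag} gives \eqref{eq:aim}.

\textbf{Step 5. From the block to a single copy.}
Let $Q=(\tau_Q,\omega_Q)$ be a catalyst for \eqref{eq:aim}, and define
\begin{equation}
(\tau,\omega):=Q\ot\bigoplus_{k=0}^{n-1}\frac1n\,B_k\ot A^{\ot(n-1-k)}.
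\end{equation}
In sector $k\ge1$, the channel stores the input, emits one site of $B_k$, and moves to sector $k-1$. In sector $0$, it converts $A^{\ot n}\ot Q$ into $B_n\ot Q$, emits one site, and moves to sector $n-1$.

The input $\sigma\ot\omega$ is sent to $\sigma'\ot\omega$. The input $\rho\ot\tau$ is sent to
\begin{equation}
t=(1-a)\,\rho_1\ot\tau[\rho_1]+a\,\rho''\ot\tau[\rho''],\qquad\tau[\varphi]:=\tau_Q\ot\bigoplus_{k=0}^{n-1}\frac1n\,\varphi^{\ot k}\ot\rho^{\ot(n-1-k)}.
\end{equation}
Its marginals are $\rho'$ and $(1-a)\tau[\rho_1]+a\tau[\rho'']=\tau$. Joint convexity and \eqref{eq:donald} give
\begin{equation}
D(t\Vert\rho'\ot\tau)\le(1-a)D(\tau[\rho_1]\Vert\tau)+aD(\tau[\rho'']\Vert\tau)\le H(a)<\gamma .
\end{equation}

Every algebra used is built from $\cM$, $\cN$ and $\mathbb C$ by direct sums, tensor products and corners. So $\cC$ is commutative if $\cM$ and $\cN$ are.
\end{proof}

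\section{Proof of Theorem 2}
\label{app:thm2}

\begin{proof}
\textbf{Statement 1.}
Use the catalyst $n$ times on fresh inputs and then discard it. The resulting channel sends $\sigma^{\ot n}\ot\omega$ to $(\sigma')^{\ot n}$. It sends $\rho^{\ot n}\ot\tau$ to a state all of whose single-site marginals are $\rho'$.

Let $\eps>0$. Since $\omega$ is faithful, Lemma~\ref{lem:smooth} gives a state $\tilde\tau\le K\omega$ with $\Vert\tilde\tau-\tau\Vert\le\eps$. On input $\rho^{\ot n}\ot\tilde\tau$, the output marginals $\rho'_1,\ldots,\rho'_n$ are all within $\eps$ of $\rho'$. Monotonicity and superadditivity give
\begin{equation}
\sum_{i=1}^nD(\rho'_i\Vert\sigma')\le nD(\rho\Vert\sigma)+\ln K .
\end{equation}
For large $n$, some $\rho'_i$ therefore has $D(\rho_i'\Vert\sigma')\le D(\rho\Vert\sigma)+\eps$. Letting $\eps\to0$ and using lower semicontinuity proves statement 1.

\textbf{Statements 2 and 3.}
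Let $Z=\ell(\sigma\Vert\rho)$ and $U=\ell(\omega\Vert\tau)$ be independent, and let $Z'=\ell(\sigma'\Vert\rho')$. Put
\begin{equation}
\pi:=\Pr[Z<\infty]=e^{-D_0(\rho\Vert\sigma)},\qquad\pi':=\Pr[Z'<\infty]=e^{-D_0(\rho'\Vert\sigma')}.
\end{equation}
Define the nonnegative functions
\begin{align}
a_w&:=\Ex\big[f(U-w)^2\big],\qquad b_w:=\Ex\big[f(U-w)(1-f(U-w))\big],\\
d_w&:=\Ex\big[f(U-w)-f(U+Z_+-w);\,Z<\infty\big].
\end{align}
As $w\to\infty$, we have $b_w\to0$, $d_w\to0$, and $a_w\to\omega(s(\tau))=:2c>0$. Since $f(1-f)=-f'$, Tonelli's theorem gives
\begin{equation}
\int_{\mathbb R}b_w\,dw\le1,\qquad\int_{\mathbb R}d_w\,dw\le\Ex[Z_+;Z<\infty].
\label{eq:int}
\end{equation}
These bounds use no moment of $U$.

Let $T$ be a test on $\cN$, let $x\in\cC$, and put $y:=T\ot1+(1-T)\ot x$. Then
\begin{equation}
1-y=(1-T)\ot(1-x),\qquad yy^*\le2\,T\ot1+2\,(1\ot xx^*).
\end{equation}
Insert $y$ into \eqref{eq:var} for $(\sigma'\ot\omega\Vert t)$. The first term factorizes, and the bound on the second involves only the marginals of $t$. Choosing $x$ as in \eqref{eq:terms} for $(\omega\Vert\tau)$, we obtain
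\begin{equation}
1-g_w(\sigma'\ot\omega\Vert t)\le(1-\sigma'(T))\,a_w+2e^w\rho'(T)+2b_w .
\end{equation}
On the other hand, $g_w$ does not increase under $\Lambda$, so
\begin{equation}
1-g_w(\sigma'\ot\omega\Vert t)\ge\Ex f(U+Z-w)\ge\pi\,\Ex f(U-w)-d_w\ge\pi a_w-d_w .
\end{equation}
Combining the two bounds gives, for every test $T$ and every $w$,
\begin{equation}
a_w\big(\sigma'(T)-1+\pi\big)-2e^w\rho'(T)\le d_w+2b_w .
\label{eq:key}
\end{equation}
Taking $T=1-s(\rho')$ and $w\to\infty$ gives $\pi\le\pi'$, which is statement 2.

Now suppose that $\pi=\pi'$ and $S(\rho\Vert\sigma)<\infty$. For large $w$ we have $a_w\ge c$. Dividing \eqref{eq:key} by $a_w$ and optimizing over $T$ gives
\begin{equation}
0\le h_{w+\ln(2/c)}(\sigma'\Vert\rho')-(1-\pi')\le(d_w+2b_w)/c .
\end{equation}
By \eqref{eq:int}, the right side is integrable. By \eqref{eq:logistic} and part 2 of Lemma~\ref{lem:tails},
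\begin{equation}
\Pr[w<Z'<\infty]\le2\big(g_w(\sigma'\Vert\rho')-(1-\pi')\big)\le2\big(h_{w/2}(\sigma'\Vert\rho')-(1-\pi')\big)+8e^{-w/6}.
\end{equation}
This is integrable over $w>0$, so $S(\rho'\Vert\sigma')<\infty$. This proves statement 3.

If $D(\sigma\Vert\rho)<\infty$, then $\pi=1$, and so $\pi'=1$. Both pairs are then faithful, and statement 3 gives \eqref{eq:third}.
\end{proof}

\section{Proof of Theorem 3}
\label{app:thm3}

\begin{proof}
The work bit has relative entropy $W$, so the converse follows from Theorem~\ref{thm:2}.

For the direct part, fix $D(\rho'\Vert\sigma')<W'<W$ and put $\eps=W-W'$. Choose $\lambda>1$ with $\lambda/(\lambda-1)>W/\eps$. Let $n_j=\lceil\lambda^j\rceil$ and $M_j=n_1+\cdots+n_j$, with $M_0=0$. Then $M_j/n_j\to\lambda/(\lambda-1)$.

We first show that the numbers $\eps_j:=h_{n_jW'}\big((\rho')^{\ot n_j}\Vert(\sigma')^{\ot n_j}\big)$ are summable. Cut a sequence of independent copies of $\ell(\rho'\Vert\sigma')$ into consecutive blocks of lengths $n_j$, with sums $\Sigma_j$. Let $\zeta_j$ be independent logistic variables. Since $M_j/n_j$ is bounded, the strong law of large numbers gives $(\Sigma_j+\zeta_j)/n_j\to D(\rho'\Vert\sigma')$ almost surely. So only finitely many of the independent events $\{\Sigma_j+\zeta_j>n_jW'\}$ occur. By the second Borel--Cantelli lemma, their probabilities are summable. These probabilities bound the $\eps_j$, by \eqref{eq:logistic} and $h_w\le g_w$.

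Let $\cC$ be the infinite tensor product of copies of $\cN$, taken with respect to a vector representing $\rho'$, and let $\tau=(\rho')^{\ot\infty}$. Splitting off the first factor identifies $\cC$ with $\cN\bar\ot\cC$ and $\tau$ with $\rho'\ot\tau$. It remains to choose the reference state.

Lemma~\ref{lem:smooth} gives $0\le x_j\le1$ on $n_j$ sites with
\begin{equation}
(\rho')^{\ot n_j}(x_j\cdot x_j)\le e^{n_jW'}(\sigma')^{\ot n_j},\qquad(\rho')^{\ot n_j}(1-x_j^2)\le\eps_j .
\end{equation}
Let $y_j:=x_j\ot x_{j+1}\ot\cdots\in\cC$, where $x_j$ occupies the first $n_j$ sites. This is the strong limit of a decreasing sequence. Put $\varphi_j:=\tau(y_j\cdot y_j)$. Since $\tau(1-y_j^2)\le\sum_{i\ge j}\eps_i\to0$, we have $\varphi_j\to\tau$ in norm.

Define an order-preserving map on normal functionals by $\Gamma\varphi:=e^W\sigma'\ot\varphi$, and put $\psi_j:=e^{-\eps M_{j-1}}\varphi_j$. The choice of $x_j$ gives $\psi_j\le\Gamma^{n_j}\psi_{j+1}$. Consider
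\begin{equation}
\omega_0:=\sum_{j\ge1}\sum_{k=0}^{n_j-1}\Gamma^k\psi_{j+1}.
\end{equation}
This series converges in norm, because $\sum_jn_je^{Wn_j-\eps M_j}<\infty$ by the choice of $\lambda$. Telescoping gives
\begin{equation}
\Gamma\omega_0-\omega_0=\sum_{j\ge1}\big(\Gamma^{n_j}\psi_{j+1}-\psi_{j+1}\big)\ge\sum_{j\ge1}(\psi_j-\psi_{j+1})=\psi_1\ge0 .
\end{equation}
So the state $\omega:=\omega_0/\omega_0(1)$ satisfies $\omega\le e^W\sigma'\ot\omega$.

The channel reads the work bit. On the first outcome it emits the first site of the catalyst and keeps the rest. On the second outcome it discards the catalyst and prepares the state $(\sigma'\ot\omega-e^{-W}\omega)/(1-e^{-W})$. The two outputs are $\rho'\ot\tau$ and $\sigma'\ot\omega$, as required.

Finally, $\omega$ dominates a positive multiple of each $\varphi_j$ with $j\ge2$, and $\varphi_j\to\tau$. Hence $s(\tau)\le s(\omega)=:\Pi$. The reference state of the work bit is faithful, and the reference output is supported in $1\ot\Pi$. So the channel maps states supported in $1\ot\Pi$ to states supported in $1\ot\Pi$. Replacing $\cC$ by $\Pi\cC\Pi$ makes $\omega$ faithful.
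\end{proof}

\section{Proof of Corollary 1}
\label{app:cor}

\begin{proof}
Statement 2 clearly implies statement 3. Statement 3 implies statement 1 by Theorem~\ref{thm:2} and the hypotheses of the corollary.

Assume statement 1. Write $d=D_0(p\Vert q)$ and $d'=D_0(p'\Vert q')$. Let $\bar q$ be $q$ conditioned on $\{dp/dq>0\}$, and define $\bar q'$ likewise. Commutative pairs whose likelihood ratios have the same law under the reference measure majorize each other. In this sense $(p,q)$ is equivalent to $E(d',\infty)\ot A$, and $(p',q')$ is equivalent to $E(d',\infty)\ot B$, where
\begin{equation}
A:=E(d-d',\infty)\ot(p,\bar q),\qquad B:=(p',\bar q').
\end{equation}

The pair $B$ is faithful. The relative entropies of $A$ and $B$ are $D(p\Vert q)-d'$ and $D(p'\Vert q')-d'$, so the first is strictly larger. If $d>d'$, case (C) of Theorem~\ref{thm:1} applies. If $d=d'$, then $D(\bar q'\Vert p')=d'+e^{d'}S(p'\Vert q')$ is finite and case (B) applies.

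In both cases $A$ converts into $B$ with a commutative catalyst and correlation less than $\gamma$. Pass the factor $E(d',\infty)$ through unchanged and apply the two equivalences. These operations do not touch the catalyst and cannot increase the correlation. This proves statement 2.
\end{proof}

\end{document}
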